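# Preemptive Safety Investment in Large AI Supply Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Safety training can be done upstream, by a model provider, or downstream, by the firms that deploy the model. We ask who does this work in a large market, and how fast the accident rate falls as the market grows. We answer both questions in the supply chain model of Tsoy (2026), without its first-order approximation and with an endogenous set of active firms. Under token-based fees, the scaling exponent $\beta$ and the transfer exponent $\rho$ determine three phases. If $\rho<1/(1+2\beta)$, the firms do the training. If $\rho>1/(1+\beta)$, the provider does it, and the accident rate falls polynomially faster. In between, the provider trains just enough to stop the firms from training. Asymptotically, this choice *maximizes* the accident rate over all levels available to the provider. It is worse than no upstream safety training by an explicit factor, about $1.82$ for $\beta=1/2$. In this phase, subsidizing the provider has no leading-order effect, while a subsidy offered to the firms improves safety even though it goes almost unclaimed.

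## 1 Introduction

A model provider's safety training is paid for once and reaches every deployment. A downstream firm's training serves only that firm, but uses more relevant data. AI governance needs to know how markets divide the work between the two.

Tsoy (2026) models this trade-off by combining neural scaling laws, Cournot competition, and Nash-in-Nash bargaining. In that analysis, upstream investment never lowers the safety of deployed models, and a provider with enough customers takes over all safety training. The analysis linearizes profits under an assumption that bounds the number of firms. It therefore cannot say whether the takeover happens in a large market, or whether it is good for safety.

**Contributions.** We solve the model without linearization in large markets with many potential adopters. Our results hold for every equilibrium selection.

First, upstream training crowds out downstream training *more than one for one*. Up to a critical level, a safer foundation model makes the deployed models less safe. At that level, downstream training stops. We compute the level and the sharp increase in the accident rate (Theorem 5.1 and Proposition 5.2).

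Second, we determine the provider's choice, including leading constants (Theorem 5.3). Downstream training destroys the provider's ability to charge a markup, so the provider gains from preempting it. On an open set of exponents, profit maximization selects the least safe level.

Third, we analyze regulation in this phase. Forbidding additional upstream training improves both the accident rate and market welfare, and only subsidies to the side that does not invest improve safety (Proposition 6.1).

## 2 Related Work

**Safety incentives in AI supply chains.** Our demand system, safety technology, fee types, and bargaining concept come from Tsoy (2026). That work finds that cumulative investment is non-decreasing in upstream investment, that subscriptions induce more upstream investment than token-based fees, and that the provider should be subsidized when firms do not invest. Each conclusion can reverse in our setting, which lies outside that paper's assumptions. Laufer et al. (2025), building on Laufer et al. (2024), show that a weak downstream standard can lower safety by letting the provider invest less. Our effect needs no regulator and arises because the provider invests *more*. Qian et al. (2026) study competition policy and compute subsidies with two downstream firms.

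**Scaling and competition.** Jagadeesan et al. (2023) show that an exogenously better representation can worsen the equilibrium accuracy of competing classifiers. Our non-monotonicity works through entry and data collection, and a profit-maximizing provider chooses the harmful level. Jagadeesan et al. (2024) use scaling laws to measure entry barriers between model providers.

**Industrial organization.** Dasgupta and Stiglitz (1980) and Sutton (1991) study how market size jointly determines concentration and R&D. Vives (2008) shows that cheaper entry lowers R&D per firm, which is the force behind the continuous part of our crowding-out effect. The erosion of a supplier's profit through bilateral deals is the opportunism problem of McAfee and Schwartz (1994). The independence of the markup in Theorem 5.1(b) from the number of firms is a known property of such bargaining (Dhillon and Petrakis, 2002). Preemptive investment is also a classical idea (Gilbert and Newbery, 1982). To our knowledge, the phase diagram, the sharp loss factor, and the provider's selection of the worst level are new.

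## 3 Framework

There is one provider, $m$ downstream firms, and a market of size $M$.

**Safety.** The provider chooses $n\ge1$ at cost $\lambda_p(n-1)$, and firm $i$ adds $k_i\ge0$ at cost $\lambda k_i$. Firm $i$'s cumulative level is
$$x_i=s+k_i,\qquad s:=n^\rho,\qquad \rho\in(0,1).$$
Its reducible safety-related cost per unit of output is $f(x_i):=bx_i^{-\beta}$. The constants $\lambda,\lambda_p,b,\beta$ are positive. All other unit costs, including inference, sum to $1-\alpha$, where $\alpha\in(0,1)$. Production requires access to the model.

**Fees.** A token-based fee adds a markup $\mu_i\ge0$ per unit to the inference cost. A subscription has $\mu_i=0$ and a lump-sum payment. We write $T$ for the provider's fee revenue net of inference costs, so its profit is $T-\lambda_p(n-1)$.

### 3.1 Game Stages

The provider invests, then contracts are negotiated, and then the firms compete. We describe the stages from last to first.

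**Competition.** Contracts are observed. Firm $i$ sells $Mq_i$ units at price $1-q_i-\gamma\sum_{j\ne i}q_j$, where $\gamma\in(0,1)$. Put $d:=2-\gamma$, $D_N:=d+\gamma N$, and $Q:=\sum_iq_i$. The Cournot equilibrium among firms with contracts is the unique solution of
$$dq_i=\big(\alpha-f(x_i)-\mu_i-\gamma Q\big)_+.\tag{1}$$
Firm $i$ earns $Mq_i^2-\lambda k_i$, less any lump-sum payment.

**Bargaining.** A contract specifies a fee and $k_i$, as in Appendix C.1 of Tsoy (2026). Under subscriptions, the negotiated $k_i$ is the one the firm would choose alone. A *profile* consists of a set of served firms and their contracts, such that every served firm has positive output.

Hold the other contracts fixed. Let $G_i$ and $P_i$ be the gains of firm $i$ and the provider relative to the Cournot outcome without firm $i$. Let $\phi\in(0,1)$ be the provider's bargaining power. A profile is a Nash-in-Nash *equilibrium* (Horn and Wolinsky, 1988) if:

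1. each served firm's contract maximizes $G_i^{1-\phi}P_i^\phi$ subject to $G_i,P_i\ge0$;
2. for each unserved firm, no contract makes both gains positive.

**Provider's investments.** Call $n$ *admissible* if it has an equilibrium, and select one equilibrium arbitrarily for each admissible $n$. We denote by $n^*$ any admissible level whose profit is within one monetary unit of the supremum. This includes every exact maximizer.

## 4 Large-Market Model

The natural units of data and of per-firm output are
$$X:=\Big(\frac{b^2M}{d^2\lambda}\Big)^{1/(1+2\beta)},\qquad \varepsilon:=bX^{-\beta}=d\sqrt{\lambda X/M}.$$

**Many potential adopters.** We let $M\to\infty$ and assume $m\varepsilon\to\infty$, that is, $m\gg M^{\beta/(1+2\beta)}$. For example, $m\ge\sqrt M$ suffices for every $\beta$. The assumption says that there are more potential adopters than could each pay for their own safety training. All other parameters are fixed, and $\sim$ means that a ratio tends to one.

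**Break-even condition.** A firm that invests $k$ needs output at least $\sqrt{\lambda k/M}$ to recover the cost. Put $\theta:=s/X$ and $\xi:=(s+k)/X$. By (1), the firm breaks even when $\alpha-\mu_i-\gamma Q$ equals
$$f(s+k)+d\sqrt{\lambda k/M}=\varepsilon h_\theta(\xi),\qquad h_\theta(\xi):=\xi^{-\beta}+\sqrt{\xi-\theta}.$$
Define $H(\theta):=\min_{\xi\ge\theta}h_\theta(\xi)$ and
$$\xi_0:=(2\beta)^{2/(1+2\beta)},\qquad \theta_c:=\Big(\max_{v>1}\frac{(1-v^{-\beta})^2}{v-1}\Big)^{1/(1+2\beta)}.$$

**Lemma 4.1.** *For $0\le\theta<\theta_c$, the function $h_\theta$ has a unique minimizer $\xi^*(\theta)$, the larger root of $\xi-\xi^{2+2\beta}/(4\beta^2)=\theta$. The function $\xi^*$ is smooth and strictly decreasing, with $\xi^*(0)=\xi_0$ and $\xi^*>\theta_c$. For all $\xi\ge\theta>0$,*
$$\theta^{-\beta}-\xi^{-\beta}\le(\theta_c/\theta)^{\beta+1/2}\sqrt{\xi-\theta}.\tag{2}$$
*In particular, $H(\theta)=\theta^{-\beta}$ for $\theta\ge\theta_c$.*

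**Outcomes.** The *accident rate* is
$$r:=\frac1Q\sum_iq_ix_i^{-\beta}.$$
Up to a constant, it counts the accidents per unit of output that training could remove. *Market welfare* $W$ is consumer surplus plus all profits.

## 5 Safety Investments

**Firms' investments.** We first take the provider's level as given.

**Theorem 5.1.** *Let $n$ vary with $M$ so that $\theta\to\theta_\infty\in[0,\infty]\setminus\{\theta_c\}$. Under either fee type, an equilibrium exists for all large $M$. The following hold uniformly over equilibria.*

*(a) If $\theta_\infty<\theta_c$, every served firm has $x_i\sim\xi^*(\theta_\infty)X$. All markups tend to zero, and the number of served firms is asymptotic to*
$$N^*:=\frac{d\alpha}{\gamma\varepsilon\sqrt{\xi^*(\theta_\infty)-\theta_\infty}}=o(m).$$

*(b) If $\theta_\infty>\theta_c$, the equilibrium is unique for large $M$. All $m$ firms are served and none invests. The token markup is $\phi(\alpha-f(s))/2$, and $T=V(1-f(s)/\alpha)^2$, where*
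$$V:=\frac{\phi(2-\phi)}4\,\frac{m\alpha^2M}{D_m}\quad\text{(token-based)},\qquad V:=\phi\,\frac{m\alpha^2M}{D_m^2}\quad\text{(subscription-based)}.$$

Below $\theta_c$, upstream training covers part of each firm's fixed cost. More firms are served, each is smaller, and each stops at a lower cumulative level. Deals are signed until the last one has almost no surplus. The firms are identical, so the same is then true of every deal, and markups vanish whatever the provider's bargaining power. Above $\theta_c$, no firm has a fixed cost to recover, and a positive markup survives.

We can now measure the harm that upstream training can do. Put
$$r_0:=(\xi_0X)^{-\beta}=\Theta\big(M^{-\beta/(1+2\beta)}\big),\qquad K_\beta:=(\xi_0/\theta_c)^\beta>1.$$

**Proposition 5.2.** *Without additional upstream training ($n=1$), we have $r\sim r_0$. If $\theta_\infty\in(0,\xi_0)\setminus\{\theta_c\}$, then $r/r_0$ has a limit greater than one. The supremum of $r/r_0$ over all admissible $n$ and all equilibria tends to $K_\beta$. In particular,*
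$$K_{1/2}=\Big(\frac{1+\sqrt5}2\Big)^{5/4}\approx1.82,\qquad K_1=16^{1/3}\approx2.52.$$

**Provider's investments.** Two levels matter:
$$n_c:=(\theta_cX)^{1/\rho},\qquad n_b:=\Big(\frac{2\rho\beta bV}{\alpha\lambda_p}\Big)^{1/(1+\rho\beta)}.$$
The first preempts downstream training. The second asymptotically equates the provider's marginal revenue and marginal cost when firms do not invest.

**Theorem 5.3.** *Suppose that $\lambda_pn_c/V\to L\in[0,\infty]$.*

*(a) If $L>1$, then $n^*=o(n_c)$ and $r\sim r_0$.*

*(b) If $L<1$, then $n^*\sim\max(n_c,n_b)$ and $r\sim(n^*)^{-\rho\beta}$. The output share of investing firms tends to zero, and token markups tend to $\phi\alpha/2$.*

Under token-based fees, $V=\Theta(M)$, $n_c=\Theta(M^{1/(\rho(1+2\beta))})$, and $n_b=\Theta(M^{1/(1+\rho\beta)})$. Comparing exponents gives Table 1.

*Table 1: The three phases under token-based fees.*

| Transfer exponent | Provider's level | Who trains | Accident rate |
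|---|---|---|---|
| $\rho<\frac1{1+2\beta}$ | $o(n_c)$ | Firms | $\sim r_0$ |
| $\frac1{1+2\beta}<\rho<\frac1{1+\beta}$ | $\sim n_c$ | Provider | $\sim K_\beta r_0$ |
| $\rho>\frac1{1+\beta}$ | $\sim n_b$ | Provider | $\sim n_b^{-\rho\beta}=\Theta(M^{-\rho\beta/(1+\rho\beta)})$ |

The middle row, which we call the *preemption phase*, is nonempty for every $\beta$. By Proposition 5.2, its accident rate is asymptotically the highest that any upstream choice can produce. The provider trains in order to obtain a markup, and it stops at the point where the firms have just given up. More transferable upstream data can therefore make the market less safe. Since the markup also reduces output, the total number of reducible accidents is asymptotically $(1-\phi/2)K_\beta$ times its value at $n=1$.

**Fee types.** Under subscriptions, $V=\Theta(M/m)=o(X^{1+\beta})$ and $n_b=o(n_c)$. If $\rho\le1/(1+\beta)$, then $L=\infty$ and $r\sim r_0$. If $\rho>1/(1+\beta)$, then $r\sim r_0$ for $L>1$ and $r\sim K_\beta r_0$ for $L<1$. Thus subscriptions are safer by the factor $K_\beta$ in the middle row, because the provider invests less. In the last row, token-based fees beat both subscription outcomes by a power of $M$.

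## 6 Effects of Regulation

We consider upstream limits, upstream floors, and subsidies in the preemption phase.

**Proposition 6.1.** *Assume token-based fees and $1/(1+2\beta)<\rho<1/(1+\beta)$.*

*(a) Imposing $n=1$ asymptotically divides the accident rate by $K_\beta$ and multiplies market welfare by $1/(1-\phi^2/4)$.*

*(b) A floor $n\ge\nu n_c$, with fixed $\nu>1$, gives $r\sim\nu^{-\rho\beta}K_\beta r_0$.*

*(c) Fix $\chi\in(0,1)$. A subsidy that lowers $\lambda_p$ to $\chi\lambda_p$ leaves $r$ asymptotically unchanged. A subsidy that lowers $\lambda$ to $\chi\lambda$ asymptotically multiplies $r$ by $\chi^{\beta/(1+2\beta)}$. The ratio of its payout to the resulting fall in reducible safety-related costs tends to zero.*

An upstream floor helps, but it must be demanding just to match the safety obtained with no upstream training. For $\beta=1/2$ and $\rho=0.6$, it must require about $7.4$ times the provider's own choice. The downstream subsidy makes the firms harder to preempt, so the provider pays for the improvement.

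## 7 Conclusion

In a large AI supply chain with token-based fees, two learning exponents determine who does the safety training and how fast accidents decline. For intermediate transferability, the provider invests heavily and voluntarily, yet the market is less safe than if it had not invested. Upstream safety spending alone is therefore not evidence of safer deployments.

**Limitations.** Our results are asymptotic. They assume identical firms, an essential model, and contracts that specify downstream investment. Under token-based fees, we do not analyze the timing in which firms invest after observing all fees. The preemption motive relies on the provider's inability to commit to a common price or to a limited number of contracts. We do not prove equilibrium existence at every level in the vanishing window $\theta=\theta_c+o(1)$, although Proposition 5.2 and Theorem 5.3 cover all equilibria that exist there. We also leave the tie $L=1$ open.

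**Future directions.** Firms of unequal size would have different preemption levels, so the provider might preempt only some of them. Competition between providers could reduce the reward for preemption and thereby improve safety.

## References

- P. Dasgupta and J. Stiglitz (1980). Industrial structure and the nature of innovative activity. *Economic Journal* 90.
- A. Dhillon and E. Petrakis (2002). A generalised wage rigidity result. *International Journal of Industrial Organization* 20.
- R. Gilbert and D. Newbery (1982). Preemptive patenting and the persistence of monopoly. *American Economic Review* 72.
- H. Horn and A. Wolinsky (1988). Bilateral monopolies and incentives for merger. *RAND Journal of Economics* 19.
- M. Jagadeesan, M. I. Jordan, J. Steinhardt, and N. Haghtalab (2023). Improved Bayes risk can yield reduced social welfare under competition. arXiv:2306.14670.
- M. Jagadeesan, M. I. Jordan, and J. Steinhardt (2024). Safety vs. performance: How multi-objective learning reduces barriers to market entry. arXiv:2409.03734.
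- B. Laufer, J. Kleinberg, and H. Heidari (2024). Fine-tuning games: Bargaining and adaptation for general-purpose models. arXiv:2308.04399.
- B. Laufer, J. Kleinberg, and H. Heidari (2025). The backfiring effect of weak AI safety regulation. arXiv:2503.20848.
- R. P. McAfee and M. Schwartz (1994). Opportunism in multilateral vertical contracting. *American Economic Review* 84.
- S. Qian, A. Mehra, and D. Liu (2026). The economics of AI supply chain regulation. arXiv:2603.12630.
- J. Sutton (1991). *Sunk Costs and Market Structure.* MIT Press.
- N. Tsoy (2026). Market incentives for AI safety investment. arXiv:2610.21607.
- X. Vives (2008). Innovation and competitive pressure. *Journal of Industrial Economics* 56.

## Appendix A: Proofs

We argue along arbitrary sequences of markets, levels, and equilibria. Uniformity follows by passing to subsequences. The letter $c$ denotes a positive constant independent of $M$, which may change between lines. We often use $M\varepsilon^2=d^2\lambda X$ and $X=o(n_c)$.

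### A.1 Proof of Lemma 4.1

Substituting $\xi=\theta v$ turns (2) into the definition of $\theta_c$, with equality at a maximizing $v$. Hence, for $0<\theta<\theta_c$, some $\xi$ has $h_\theta(\xi)<h_\theta(\theta)$, and the minimum is interior. It is also interior for $\theta=0$.

The derivative $h_\theta'(\xi)$ has the sign of $\theta-J(\xi)$, where $J(\xi):=\xi-\xi^{2+2\beta}/(4\beta^2)$ is strictly concave. So $h_\theta$ decreases exactly between the two roots of $J=\theta$. Its minimizer is the larger root, where $J'<0$. This gives smoothness, strict monotonicity, and $\xi^*(0)=\xi_0$. For $\theta<\theta'<\theta_c$, we have $\xi^*(\theta)>\xi^*(\theta')>\theta'$. Thus $\xi^*\ge\theta_c$, and strict monotonicity makes this strict. ∎

We record two consequences. First, $H(\theta)\le h_\theta(\theta+1)\le2$. Second,
$$\theta\to\theta_\infty<\theta_c\ \text{ and }\ h_\theta(\xi)\le H(\theta)+o(1)\quad\Longrightarrow\quad\xi\to\xi^*(\theta_\infty).\tag{3}$$
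Indeed, such $\xi$ stay in a compact subset of $(0,\infty)$, and every limit point minimizes $h_{\theta_\infty}$.

### A.2 A Single Negotiation

For a profile with $N$ served firms, define
$$\tau:=\frac\gamma{D_N}\sum_j\mu_j,\qquad u_i:=\frac{\mu_i-\tau}d,\qquad z:=\alpha-\tau-\gamma Q.$$
Under subscriptions, $\tau=u_i=0$. Equation (1) and summation over served firms give
$$z=f(x_i)+d(q_i+u_i),\qquad\tau=\gamma\sum_iu_i.\tag{4}$$

Now fix a firm with $N-1$ served rivals, and mark quantities in the market without it by $\circ$. Removing a firm raises its rivals' outputs, so all $q_j^\circ>0$. Suppose that the firm invests $k$ and produces $q$. By (1), rival $j$ produces $(q_j^\circ-\Delta)_+$, where the increasing function $\Delta=\Delta(q)$ solves
$$q=\frac{d\Delta}\gamma+\sum_j\min(q_j^\circ,\Delta).\tag{5}$$
The markup that induces $q$ is
$$\mu(q,k)=\alpha-f(s+k)-\gamma Q^\circ-d\Delta(q)-dq.\tag{6}$$
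It decreases in $q$. So, under subscriptions, the firm produces at least $q$ whenever $\mu(q,k)\ge0$.

Put $e_N:=d(1+\gamma/D_{N-1})\in(d,2]$. As long as no rival exits, $\Delta=\gamma q/D_{N-1}$, and hence
$$\mu-\tau^\circ=z^\circ-f(s+k)-e_Nq.$$
The provider's gain under token-based fees is then $Mq(\mu-\tau^\circ)$. The identity $D_N\tau=D_{N-1}\tau^\circ+\gamma\mu$ gives $\mu-\tau^\circ=e_Nu$.

In this range, the negotiation is therefore the following *reduced problem*. Choose $q,k,u\ge0$ subject to
$$z^\circ=f(s+k)+e_N(q+u),\qquad Mq^2\ge\lambda k.\tag{7}$$
Under token-based fees, maximize $(Mq^2-\lambda k)^{1-\phi}(qu)^\phi$. Under subscriptions, set $u=0$ and maximize the surplus $Mq^2-\lambda k$, of which the provider receives the share $\phi$. The feasible set is compact. In an equilibrium, all served rivals have positive output, so each served firm's contract is a local maximizer of its reduced problem.

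Put $\omega:=\phi/(2(1-\phi))$ under token-based fees and $\omega:=0$ under subscriptions.

**Lemma A.1.** *At a local maximizer with $q>0$, let $g:=1-\lambda k/(Mq^2)\in[0,1]$ and $\xi:=(s+k)/X$. Then*
$$u=\frac{\omega g}{1+\omega g}\,q,\qquad\text{and, if }k>0,\qquad\frac{e_N}d\,\xi^{1+\beta}=2\beta(1+\omega g)\frac{dq}\varepsilon.\tag{8}$$
*In particular, $u\le\frac\phi{2-\phi}q$. If $\theta\ge\theta_c/2$ and $k>0$, then $q\ge c\varepsilon$.*

*Proof.* The second equation in (8) is a rescaling of
$$\lambda e_N=2Mq(1+\omega g)\,|f'(s+k)|.$$
Under subscriptions, this is the first-order condition in $k$.

Under token-based fees, suppose first that the objective is positive. The first-order conditions in $q$ and, if $k>0$, in $k$ are
$$\frac{2(1-\phi)}{gq}+\frac\phi q=\frac\phi u,\qquad\frac{(1-\phi)\lambda}{Mq^2g}=\frac{\phi|f'|}{e_Nu}.$$
They rearrange to (8).

If the objective is zero, then $g=u=0$, since otherwise a small change in $q$ would make both positive. Thus $k>0$. Moreover, $k$ locally minimizes $f(s+k)+e_N\sqrt{\lambda k/M}$, since lowering this expression would again allow both to be positive. Its first-order condition is (8) with $g=0$. The last two claims follow from (8). ∎

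### A.3 Gains from Trade Vanish

Write $\xi_i:=x_i/X$ and $\bar u:=\max_iu_i$, with $\bar u=0$ if no firm is served. Let $\ell$ be a firm with the smallest output among all $m$ firms, possibly unserved.

**Lemma A.2.** *Uniformly over $n$, equilibria, and served firms $i$,*
$$\bar u=o(\varepsilon),\qquad\frac z\varepsilon=H(\theta)+o(1),\qquad h_\theta(\xi_i)=H(\theta)+o(1),\qquad\frac{dq_i}\varepsilon=\sqrt{\xi_i-\theta}+o(1).$$
*For large $M$, we also have $Q\ge\alpha/3$ and $q_i\le12\varepsilon$. In firm $\ell$'s negotiation, $\Delta(q)=O(\varepsilon q)$ for $q<\alpha/3$.*

*Proof.* **A test contract.** By (1), $Q\le\alpha/\gamma$, so $q_\ell\le\alpha/(\gamma m)=o(\varepsilon)$. By Lemma A.1, both gains in firm $\ell$'s negotiation are at most $2Mq_\ell^2=o(M\varepsilon^2)$.

Fix $\eta>0$. We claim that, for large $M$, every $k\ge0$ and $q:=\sqrt{\lambda k/M}+\eta\varepsilon$ satisfy
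$$z-d\bar u<f(s+k)+dq+d\Delta(q)+\eta\varepsilon.\tag{9}$$
Otherwise, (6) and $Q^\circ\le Q$ give $\mu(q,k)\ge\tau+d\bar u+\eta\varepsilon$. Every rival's markup is at most $\tau+d\bar u$, and the rivals lose at most $q$ in total output. So this token contract gives each party at least $M\eta^2\varepsilon^2$. Under subscriptions, the joint surplus is at least this amount. Either case contradicts equilibrium.

**All firms are small.** Apply (9) with $k=X$ and $\eta=1$. Then $q\le2\varepsilon$, $f(s+k)\le\varepsilon$, and $d\Delta\le\gamma q$, so $z-d\bar u\le6\varepsilon$. Some firm is served, since otherwise $z=\alpha$. By (4) and $u_i\le q_i$, we have $d\bar u\le z/2$. Hence $0<z\le12\varepsilon$ and $q_i\le12\varepsilon$. Also, $\tau\le\gamma Q$ gives $\gamma Q\ge(\alpha-z)/2$.

Without firm $\ell$, we therefore have $q_j^\circ\le q_j+q_\ell\le13\varepsilon$ and $Q^\circ\ge Q-q_\ell\ge\alpha/3$. If $q<\alpha/3$, equation (5) forces $\Delta<13\varepsilon$. Then $\min(q_j^\circ,\Delta)\ge q_j^\circ\Delta/(13\varepsilon)$, and (5) gives $\Delta\le39\varepsilon q/\alpha$.

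**Sharp bound.** Apply (9) with a $k$ that attains $H(\theta)$. Since $H\le2$, we have $q=O(\varepsilon)$ and $\Delta=O(\varepsilon^2)$. As $\eta$ is arbitrary,
$$z-d\bar u\le\varepsilon\big(H(\theta)+o(1)\big).$$
On the other hand, $dq_i\sqrt{1-g_i}=\varepsilon\sqrt{\xi_i-\theta}$, so (4) gives
$$z-du_i=\varepsilon h_\theta(\xi_i)+dq_i\big(1-\sqrt{1-g_i}\big)\ge\varepsilon H(\theta)+\tfrac12dq_ig_i.\tag{10}$$
For a firm with $u_i=\bar u$, the two bounds imply $q_ig_i=o(\varepsilon)$. By (8), $\bar u\le\omega q_ig_i=o(\varepsilon)$. Thus $z\le\varepsilon(H(\theta)+o(1))$. The remaining claims follow from (10), applied to each served firm. ∎

### A.4 Proof of Theorem 5.1

**Characterization in case (a).** Lemma A.2 and (3) give $\xi_i\to\xi^*(\theta_\infty)$ and $dq_i/\varepsilon\to\sqrt{\xi^*(\theta_\infty)-\theta_\infty}>0$. Hence $N=O(1/\varepsilon)$ and $\tau\le\gamma N\bar u\to0$. It follows that $\mu_i\to0$, $Q\to\alpha/\gamma$, and $N\sim N^*$.

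**Characterization in case (b).** The number $\sigma:=(\theta_c/\theta)^{\beta+1/2}$ has a limit below one. By (2) and Lemma A.2,
$$(1-\sigma)\sqrt{\xi_i-\theta}\le h_\theta(\xi_i)-H(\theta)=o(1).$$
So $q_i=o(\varepsilon)$, and Lemma A.1 forces $k_i=0$. Then $z>f(s)$ by (4). An unserved firm would therefore have a contract with $k=0$ and positive gains for both parties, so all $m$ firms are served.

By (4) and (8), all firms have the same $q$ and $u$, with $\mu=D_mu$ and $D_m(q+u)=\alpha-f(s)$. Under token-based fees, $u/(q+u)=\phi/2$ and $T=Mm\mu q$. Under subscriptions, $u=0$ and $T=\phi Mmq^2$. These are the stated formulas.

**Negotiating against identical rivals.** Suppose that $N-1\ge1$ rivals have level $x$ and a common markup $\mu'\le(\alpha-f(x))/2$. Then $z^\circ=Z_{N-1}(x)$, where
$$Z_N(x):=f(x)+\frac{d(\alpha-f(x))}{D_N}$$
decreases in $x$. We claim that, if $z^\circ\to0$, the reduced problem describes the whole negotiation.

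The rivals exit together at $\hat q=(\alpha-f(x)-\mu')/\gamma>\alpha/4$, whereas (7) implies $q\le z^\circ<\hat q$. At $\hat q$, we have $\mu-\tau^\circ\le z^\circ-e_N\hat q<0$. Under subscriptions, this makes $q\ge\hat q$ unattainable. Under token-based fees, the provider's gain is negative at $\hat q$. Beyond $\hat q$, it equals $Mq(\alpha-f(s+k)-2q)$ minus a constant, so it keeps decreasing. This proves the claim.

Let $\mathcal S(N,x,g)$ be the profile in which $N$ firms have level $x$ and markup $\frac{\omega g}{1+2\omega g}(\alpha-f(x))$. Under subscriptions, each pays the share $\phi$ of its surplus. This profile satisfies the first equation in (8). That equation and (7) determine $q$ and $u$. So the served firms' contracts are optimal if the reduced problem at $z^\circ=Z_{N-1}(x)$ has a maximizer with these values of $x$ and $g$.

**Existence in case (b).** Consider $\mathcal S(m,s,1)$. Here $0<z^\circ-f(s)=O(1/m)$, so the reduced problem has positive value. By (2) and (7), every feasible point satisfies
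$$dq\le f(s)-f(s+k)+O(1/m)\le\sigma dq+O(1/m).$$
Thus $q=o(\varepsilon)$. By Lemma A.1, every maximizer has $k=0$ and $g=1$, as required.

**Existence in case (a): optimal contracts.** For $\kappa$ near one, consider the equation $\kappa\xi^{1+\beta}=2\beta\sqrt{\xi-\theta}$. Since $J'(\xi^*(\theta_\infty))<0$, it has a unique solution near $\xi^*(\theta_\infty)$. This solution is smooth in $(\theta,\kappa)$ and strictly decreasing in $\kappa$. For $N=\Theta(1/\varepsilon)$ and small $g\ge0$, let $\Xi_N(g)$ be the solution at
$$\kappa_N(g):=\frac{e_N\sqrt{1-g}}{d(1+\omega g)},$$
and put
$$\zeta_N(g):=\Xi_N(g)^{-\beta}+\frac{e_N}d\cdot\frac{1+2\omega g}{(1+\omega g)\sqrt{1-g}}\sqrt{\Xi_N(g)-\theta}.$$
The function $\Xi_N$ increases in $g$. At $g=0$, the terms of $\zeta_N'$ involving $\Xi_N'$ cancel, leaving
$$\zeta_N'(0)=\frac{e_N}d\Big(\omega+\frac12\Big)\sqrt{\Xi_N(0)-\theta}.$$
By joint smoothness in $(\theta,e_N,g)$, we have $\zeta_N'\ge c$ on a fixed interval $[0,g_0]$.

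Suppose that $z^\circ=\varepsilon\zeta_N(g)$ with $g\to0$. The reduced problem is feasible by the definition of $\zeta_N$. Every feasible point satisfies
$$h_\theta(\xi)+\big(dq/\varepsilon-\sqrt{\xi-\theta}\big)\le\zeta_N(g)=H(\theta)+o(1),$$
and the bracket is nonnegative. By (3), a maximizer has $\xi\to\xi^*(\theta_\infty)$ and $g':=1-\lambda k/(Mq^2)\to0$. Equations (8) and (7) then give $\xi=\Xi_N(g')$ and $\zeta_N(g')=\zeta_N(g)$. Hence $g'=g$.

In particular, the optimal value is zero at $z^\circ=\varepsilon\zeta_N(0)$. It cannot be positive at any smaller $z^\circ$.

**Existence in case (a): the number of firms.** Define
$$\Psi_N(g):=Z_{N-1}\big(X\Xi_N(g)\big)-\varepsilon\zeta_N(g).$$
We have $\Psi_N'\le-c\varepsilon$ on $[0,g_0]$, and
$$\Psi_N(0)=\frac{d\alpha}{\gamma N}-\frac{d\alpha}{\gamma N^*}+o(\varepsilon).$$
So some integer $N\in[N^*/2,2N^*]$ has $\Psi_N(0)\ge0>\Psi_{N+1}(0)$, and $N<m$ for large $M$. For $x=\Theta(X)$, direct subtraction gives
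$$e_N-e_{N+1}=O(\varepsilon^2),\qquad Z_{N-1}(x)-Z_N(x)=\frac{d\gamma(\alpha-f(x))}{D_{N-1}D_N}=\Theta(\varepsilon^2).\tag{11}$$
Hence $0\le\Psi_N(0)\le\Psi_N(0)-\Psi_{N+1}(0)=O(\varepsilon^2)$, and $\Psi_N$ has a nonnegative root $g=O(\varepsilon)$. Put $x:=X\Xi_N(g)$. By the previous step, all contracts in $\mathcal S(N,x,g)$ are optimal.

For the unserved firms, it suffices to show that $Z_N(x)\le\varepsilon\zeta_{N+1}(0)$. If $\Xi_N(g)\ge\Xi_{N+1}(0)$, this follows from $\Psi_{N+1}(0)<0$ and the monotonicity of $Z_N$. Otherwise, $\kappa_N(g)>\kappa_{N+1}(0)$, so $\sqrt{1-g}>e_{N+1}/e_N$ and $g=O(\varepsilon^2)$. Then (11) gives
$$Z_N(x)\le\varepsilon\zeta_N(g)-c\varepsilon^2=\varepsilon\zeta_{N+1}(0)+O(\varepsilon^3)-c\varepsilon^2<\varepsilon\zeta_{N+1}(0).\qquad∎$$

### A.5 Proof of Proposition 5.2

By Theorem 5.1, $r/r_0$ tends to $(\xi_0/\xi^*(\theta_\infty))^\beta$ if $\theta_\infty<\theta_c$, and to $(\xi_0/\theta_\infty)^\beta$ if $\theta_\infty>\theta_c$. Lemma 4.1 gives the first two claims and shows that both limits are below $K_\beta$. If $\theta_\infty=\theta_c$, then $r\le s^{-\beta}\sim K_\beta r_0$. Taking $\theta_\infty$ arbitrarily close to $\theta_c$ from above proves sharpness.

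For $\beta=1$, the maximum defining $\theta_c$ is $\max_v(v-1)/v^2=1/4$. For $\beta=1/2$, substitute $v=y^2$. The function $(y-1)/(y^2(y+1))$ is maximized at $y=(1+\sqrt5)/2$, where it equals $y^{-5}$. ∎

### A.6 Proof of Theorem 5.3

Let $Q_+:=\sum_{i:k_i>0}q_i$. We first bound the provider's revenue, including near $\theta_c$.

**Lemma A.3.** *Along any sequence of equilibria with $\theta\to\theta_\infty$:*

1. *$T\le(1+o(1))V+O(X)$.*
2. *If $\theta_\infty<\theta_c$, then $T=o(V)+O(X)$.*
3. *If $\theta_\infty=\theta_c$ and fees are token-based, then $T\le V(1-f(s)/\alpha)^2+o(V\varepsilon)$.*
4. *If $\theta_\infty=\theta_c$, $X=o(V)$, and $T\ge(1-o(1))V$, then $Q_+\to0$ and token markups tend to $\phi\alpha/2$.*

*Proof.* **Token-based fees.** Since $\mu_i=\tau+o(\varepsilon)$,
$$T=\frac M\gamma\,\tau(\alpha-z-\tau)+o(M\varepsilon).\tag{12}$$
By (4) and Lemma A.1, $\tau\le\frac\phi{2-\phi}\gamma Q$, which is equivalent to $\tau\le\phi(\alpha-z)/2$. The leading term of (12) increases in $\tau$ on this range. As $m/D_m=1/\gamma+o(\varepsilon)$, we obtain
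$$T\le V(1-z/\alpha)^2+o(V\varepsilon).$$
This proves claim 1. It also proves claim 3, because (2) gives $H(\theta)=\theta^{-\beta}+o(1)$ as $\theta\to\theta_c$, so that $z=f(s)+o(\varepsilon)$. Claim 2 follows from $\tau\to0$.

For claim 4, equation (12) forces $\tau\to\phi\alpha/2$, and hence $\gamma Q\to(1-\phi/2)\alpha$. Investing firms have $q_i\ge c\varepsilon$ and $u_i=o(\varepsilon)$, so their $u_i$ sum to $o(1)$. The other served firms have $u_i=\frac\phi{2-\phi}q_i$. Thus $\tau=\frac\phi{2-\phi}\gamma(Q-Q_+)+o(1)$, which gives $Q_+\to0$.

**Subscription-based fees.** Put $S_i:=Mq_i^2-\lambda k_i$, with $S_i=0$ for unserved firms, so that $T=\phi\sum_iS_i$. Suppose that firm $\ell$ copies the investment of a served firm $i\ne\ell$. By (1), (6), and $Q^\circ\le Q$, we have $\mu(q_i-\Delta(q_i),k_i)\ge0$. Firm $\ell$ would therefore produce at least $q_i(1-O(\varepsilon))$. Equilibrium requires $S_i\le S_\ell+O(\varepsilon)Mq_i^2$. Since $\sum_iq_i^2=O(\varepsilon)$, summation gives
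$$T\le\phi mMq_\ell^2+O(X).$$
Claim 1 follows from $q_\ell\le\alpha/(\gamma m)$ and $V\sim\phi M\alpha^2/(\gamma^2m)$. In claim 2, some firm is unserved, so $q_\ell=0$. In claim 4, we get $mq_\ell\to\alpha/\gamma$, so $\sum_i(q_i-q_\ell)\to0$. Investing firms have $q_i\ge c\varepsilon\ge2q_\ell$, and hence $Q_+\le2\sum_i(q_i-q_\ell)\to0$. ∎

We now prove the theorem. Pass to a subsequence on which $(n^*)^\rho/X\to\theta_\infty$ and $n_b/n_c\to B$, with both limits in $[0,\infty]$.

**Case $L>1$.** The level $n=1$ is admissible and yields nonnegative profit. If $\theta_\infty\ge\theta_c$, claim 1 bounds the profit at $n^*$ above by $-cn_c$. If $0<\theta_\infty<\theta_c$, claim 2 gives the same bound. Hence $\theta_\infty=0$, and $r\sim r_0$ by Theorem 5.1(a).

**Case $L<1$: preemption.** Here $X=o(n_c)=o(V)$. Define
$$F(n):=V\big(1-f(n^\rho)/\alpha\big)^2-\lambda_p(n-1).$$
Fix a small $\eta>0$. By Theorem 5.1(b), for large $M$, every $n\ge(1+\eta)n_c$ is admissible and yields profit $F(n)$. We have $F((1+\eta)n_c)=V(1-(1+\eta)L+o(1))\ge cV$. Claim 2 therefore implies $\theta_\infty\ge\theta_c$.

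**Case $L<1$: the level.** Uniformly for $n\ge n_c/2$,
$$F'(n)=\lambda_p\big[(1+o(1))(n_b/n)^{1+\rho\beta}-1\big].\tag{13}$$
Let $\bar n:=\max(n_c,n_b)$. By (13), any $n\ge(1+2\eta)\bar n$ earns at least $c\bar n$ less than $(1+\eta)\bar n$ does. So $n^*\le(1+o(1))\bar n$. This settles the level when $B\le1$.

Suppose that $B>1$. The definitions give
$$V\varepsilon=\Theta\big(n_c(n_b/n_c)^{1+\rho\beta}\big).$$
Under subscriptions, $V\varepsilon=O(M\varepsilon/m)=o(X)$, which would force $B=0$. So fees are token-based.

Choose $\eta$ with $1+\eta<(1-2\eta)B$. By (13), $F'(n)\ge c(n_b/n)^{1+\rho\beta}$ on $[n_c/2,(1-\eta)n_b]$. If $\theta_\infty=\theta_c$, claim 3 bounds the profit at $n^*$ by $F(n^*)+o(V\varepsilon)$. But $F((1+\eta)n_c)-F(n^*)\ge cV\varepsilon\to\infty$, a contradiction. Hence $\theta_\infty>\theta_c$, and the profit equals $F(n^*)$. If $n^*\le(1-2\eta)n_b$, moving to $(1-\eta)n_b$ would gain at least $cn_b$. Thus $n^*\sim n_b$.

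**Case $L<1$: the accident rate.** If $\theta_\infty>\theta_c$, Theorem 5.1(b) gives the remaining claims. If $\theta_\infty=\theta_c$, comparison with $(1+\eta)n_c$ gives $T\ge V(1-\eta L-o(1))$ for every $\eta>0$, so claim 4 applies. Finally, $(1-Q_+/Q)s^{-\beta}\le r\le s^{-\beta}$ and $Q\ge\alpha/3$. ∎

### A.7 Proof of Proposition 6.1

**(a)** The accident rates follow from Proposition 5.2 and Theorem 5.3. Integrating demand gives
$$W=M\Big(\sum_i(\alpha-f(x_i))q_i-\frac{1-\gamma}2\sum_iq_i^2-\frac\gamma2Q^2\Big)-\lambda\sum_ik_i-\lambda_p(n-1).$$
By (4) and Lemma A.2, $f(x_i)$ and $q_i$ are $O(\varepsilon)$. Also, $\lambda k_i\le Mq_i^2$, and $n=o(M)$ in both regimes. So $W=M(\alpha Q-\gamma Q^2/2+o(1))$. At $n=1$, we have $\gamma Q\to\alpha$, and at $n^*$, we have $\gamma Q\to(1-\phi/2)\alpha$. The corresponding limits of $W/M$ are $\alpha^2/(2\gamma)$ and $(1-\phi^2/4)\alpha^2/(2\gamma)$.

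**(b)** Every permitted level yields profit $F(n)$. Since $n_b=o(n_c)$, equation (13) gives $F'\le-\lambda_p/2$ on these levels. Hence $n^*\sim\nu n_c$ and $r=(n^*)^{-\rho\beta}\sim\nu^{-\rho\beta}K_\beta r_0$.

**(c)** Neither subsidy changes the phase, so $r\sim(\theta_cX)^{-\beta}$. The scale $X$ is independent of $\lambda_p$ and proportional to $\lambda^{-1/(1+2\beta)}$, which gives both effects on $r$. The limit of $Q$ is unchanged, so the downstream subsidy lowers the reducible safety-related costs $MQbr$ by $\Theta(M\varepsilon)$. Since $\chi\lambda k_i\le Mq_i^2$, its payout is
$$(1-\chi)\lambda\sum_ik_i\le\frac{1-\chi}\chi\,M\sum_{i:k_i>0}q_i^2=O(M\varepsilon Q_+)=o(M\varepsilon).\qquad∎$$
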